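# Dimension-dependent convergence exponents of regularized gap functions for monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized gap function along the proximal point and extragradient methods, with constant steps, for a fixed solvable variational inequality problem in $R^n$. The map is monotone and continuous (Lipschitz for the extragradient method), but need not be differentiable or strongly monotone. The known order $1/k$ of the gap is optimal when the problem may depend on $k$. We show that a single problem in $R^n$ must repeatedly beat this order by a power of $k$. Let $m=\lfloor n/2\rfloor\ge1$ and $b_m=\min_{g\ge1}(g^m+2)/(2g^{m-1}+2)>1/2$. For each $\beta<b_m$ there is $Q$ such that, for all large $K$, the gap is $O(k^{-2\beta})$ at some $k\in[K,K^Q]$. The threshold $b_m$ is exact in every odd dimension $n\ge9$, and the critical exponent in dimension $n$ is $\frac12+\frac{\ln(en/2)}{n}+O(\frac{\ln^2n}{n^2})$. The same conclusions hold for the squared fixed point residual of averaged maps.

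**Keywords** Monotone variational inequality problem · Regularized gap function · Proximal point method · Extragradient method · Rate of convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C33

## 1 Introduction

Let $n\ge2$, let $P\subset R^n$ be a nonempty closed convex set with projection $\Pi$ and normal cone $N_P$, and let $F:P\to R^n$ be continuous and monotone. The problem VIP$(F,P)$ asks for $x^*\in P$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in P.$$

We always assume that it has a solution. The quality of $x\in P$ is measured by Fukushima's regularized gap function [8] or by the residual:

$$f_\gamma(x):=\max_{y\in P}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\},\qquad r(x):=\operatorname{dist}(0,F(x)+N_P(x)),$$

where $\gamma>0$. Since $\langle F(x),x-y\rangle\le\langle w,x-y\rangle$ for $w\in F(x)+N_P(x)$ and $y\in P$, we have

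$$f_\gamma(x)\le r(x)^2/(2\gamma),\quad\text{with equality if }P=R^n.\tag{1}$$

For strongly monotone, locally Lipschitz $F$, Ng and Tan [16] proved that $\sqrt{f_\gamma}$ has an error bound and that a descent method of Armijo type converges. Their line search also forces the path of the iterates to have finite length. In a closing remark they compare this approach with projection-type methods, which need only monotonicity, and point to the information that $f_\gamma$ gives at the $k$th iterate. This suggests a question: for one fixed nonsmooth monotone problem in $R^n$, how slowly can $f_\gamma$ decrease along such methods?

We consider three methods, each with $x_0\in P$ and a constant step $\lambda>0$.

- **(PP)** The proximal point method [18]: $x_{k+1}=\Pi(x_k-\lambda F(x_{k+1}))$.
- **(EG)** The extragradient method [14]: $y_k=\Pi(x_k-\lambda F(x_k))$ and $x_{k+1}=\Pi(x_k-\lambda F(y_k))$. Here $F$ is $L$-Lipschitz and $\lambda L<1$.
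- **(BP)** The basic projection method: $x_{k+1}=\Pi(x_k-\lambda F(x_k))$. Here $F$ is $\mu$-cocoercive and $\lambda<2\mu$. This is the iteration of [16] with full steps and $\gamma=1/\lambda$.

The estimate $r(x_k)=O(k^{-1/2})$ goes back to Brézis and Lions [1] for (PP). For (EG) it was obtained in increasing generality in [10, 11, 2], and the same exponent appears in recent work on locally Lipschitz maps [17]. It is attained by linear problems whose data depend on $k$ [10, 12]. Davis and Yin [5] proved the order $o(k^{-1/2})$ for averaged maps, and showed that in infinite dimensions a single map can have residual at least of order $k^{-\beta}$ for all $k$, for any given $\beta>1/2$. For gradients of convex functions, finite dimension is known to help: descent curves and proximal sequences have finite length [15, 4]. For general monotone problems in $R^n$ we know of no earlier result with an exponent above $1/2$, even along a subsequence.

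For any one of the three methods, let $\beta_n$ be the supremum of all $\beta$ such that $\liminf_k k^\beta r(x_k)=0$ for every admissible problem in $R^n$, step and starting point. Put

$$b_m:=\min_{g\ge1}\frac{g^m+2}{2(g^{m-1}+1)},\qquad m\ge1.\tag{2}$$

We prove that $\beta_n\ge b_{\lfloor n/2\rfloor}>1/2$ for all $n$, and that **equality $\beta_n=b_{\lfloor n/2\rfloor}$ holds for every odd $n\ge9$**. For example, $\beta_9=0.7429\ldots$. The positive result is uniform over problems: a good index occurs in every range $[K,K^Q]$ with $K$ large. It cannot be extended to all large indices, already in $R^3$. For even $n$ and for $n\le7$ we obtain bounds but not the exact value.

The idea is as follows. A bounded sequence whose steps stay much longer than $1/k$ must oscillate, and an oscillation of frequency $a$ is damped after about $a^{-2}$ steps. Slow convergence therefore needs a continual supply of new frequencies. Monotonicity forces a new oscillation to be either very small or almost orthogonal to the earlier ones, and $R^n$ contains only $\lfloor n/2\rfloor$ orthogonal planes.

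Section 2 collects preliminaries. Section 3 proves a general result on almost nonexpansive sequences, which Sect. 4 applies to the three methods. Section 5 constructs the matching examples.

## 2 Notation and preliminary results

We write $A\asymp B$ if $A/B$ stays between two positive constants. The letter $C$ denotes constants that may change from line to line. A map $F$ is $\mu$-cocoercive if $\langle F(x)-F(y),x-y\rangle\ge\mu\|F(x)-F(y)\|^2$ for all $x,y$. A map $T$ is averaged if, for some $\theta>0$ and all $x,y$,

$$\|Tx-Ty\|^2+\theta\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.\tag{3}$$

For $z,z'\in\mathbb C^n$, the product $z\cdot z'=\sum_l z^{(l)}z'^{(l)}$ is taken without conjugation.

The multiplier with smooth $2\pi$-periodic symbol $\Sigma$ sends a bounded sequence $(v_k)_{k\in\mathbb Z}$ to $(\sum_hq(h)v_{k-h})_k$. Its kernel is $q(h)=\frac1{2\pi}\int_{-\pi}^\pi\Sigma(\omega)e^{\mathrm ih\omega}d\omega$. Composition corresponds to multiplication of symbols, and the shift $(v_k)\mapsto(v_{k+1})$ has symbol $e^{\mathrm i\omega}$. We specify symbols on $[-\pi,\pi]$ and use the same terms on $\mathbb Z^2$.

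**Lemma 1** *Let $0<a,a'\le1/2$ and $q_a(h):=a(1+a|h|)^{-5}$. Let $\Theta$ be smooth and supported in $[-2,2]$ (resp. $[-2,2]^2$). Then the kernel of $\Theta(\omega/a)$ (resp. $\Theta(\omega/a,\omega'/a')$) has modulus at most $Cq_a(h)$ (resp. $Cq_a(h)q_{a'}(h')$), where $C$ depends only on a bound for the derivatives of $\Theta$ of order at most ten. Moreover,*

$$\sum_hq_a(h)\le C,\qquad\sum_h|h|q_a(h)\le\frac Ca,\qquad\sum_{|h|>t/2}q_a(h)\le\frac Ct\ \text{ if }a\ge t^{-3/4}.\tag{4}$$

*Proof* Substitute $\omega=a\xi$, $\omega'=a'\xi'$ and integrate by parts. For (4), compare the sums with integrals. The last sum is $O((at)^{-4})$. □

We use the standard Littlewood–Paley decomposition. Fix a smooth even function $\varphi:R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi(\xi)=\varphi(\xi)-\varphi(2\xi)$ for $\xi>0$ and $\psi(\xi)=0$ otherwise, so that $\psi$ is supported in $[1/2,2]$. Let $L_a$ and $B_a$ have symbols $\varphi(\omega/a)$ and $\psi(\omega/a)$. For a real sequence $v$, the conjugate of $B_av$ is obtained from the symbol $\psi(-\omega/a)$, and

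$$L_av-L_{a/2}v=2\operatorname{Re}B_av.\tag{5}$$

**Lemma 2** *There is $\varepsilon_n>0$ such that, among any $n+1$ positive semidefinite Hermitian $n\times n$ matrices of trace one, some two satisfy $\operatorname{tr}(AA')\ge\varepsilon_n$.*

*Proof* Otherwise compactness gives $n+1$ such matrices with $\operatorname{tr}(AA')=0$ for every pair. Their ranges would be $n+1$ mutually orthogonal nonzero subspaces of $\mathbb C^n$. □

**Lemma 3** *The numbers (2) have the following properties.*

(i) *$1/2<b_m\le3/4$, with $b_m=3/4$ for $m\le3$. Also, $\beta<b_m$ if and only if $(\beta-g/2)g^{m-1}<1-\beta$ for all $g\ge1$.*

(ii) *If $m\ge4$ and $b=b_m$, there is $g>1$ with $(b-g/2)g^{m-1}=1-b$ and $bg^{m-1}\ge1$.*

(iii) *$b_m=\frac12+\frac{1+\ln m}{2m}+O\big(\frac{\ln^2m}{m^2}\big)$ as $m\to\infty$.*

*Proof* The quotient in (2) exceeds $1/2$, equals $3/4$ at $g=1$, and tends to infinity with $g$. For $m\le3$ and $g\ge1$ one has $2g^m-3g^{m-1}+1\ge0$. These facts and a rearrangement of (2) give (i).

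For $m\ge4$ the quotient has derivative $(3-m)/8<0$ at $1$, so a minimizer $g$ exceeds $1$. It maximizes $(b-g/2)g^{m-1}$, with value $1-b$. Hence $g=2b(m-1)/m$ and $bg^{m-1}=m(1-b)\ge1$, which proves (ii). The last identity reads

$$m\ln(2b)=\ln m+(m-1)\ln\frac m{m-1}+\ln(2-2b).$$

By (i) it gives $2b-1=O(\ln m/m)$. Its right side is therefore $\ln m+1+O(\ln m/m)$, and (iii) follows. □

**Proposition 1** *Every $\mu$-cocoercive map from a subset of $R^n$ to $R^n$ has a $\mu$-cocoercive extension to $R^n$.*

This is Kirszbraun's extension theorem for nonexpansive maps [13], since $F$ is $\mu$-cocoercive exactly when $I-2\mu F$ is nonexpansive.

## 3 Almost nonexpansive sequences

In this section $(x_k)_{k\ge0}$ and $(w_k)_{k\ge1}$ are sequences in $R^n$, $d_k:=x_k-x_{k+1}$, and the following is assumed.

**Assumption 1** *There is a constant $C_0\ge1$ such that:*

(I) *$\|x_k\|\le1$ for all $k$, and $\|w_1\|\le C_0$.*

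(II) *There are $e_k\ge0$ with $\sum_ke_k\le C_0$ and $\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2+e_i+e_j$ for all $i,j\ge0$.*

(III) *$\|w_k-d_k\|^2+\|w_{k+1}-d_k\|^2\le C_0(\|w_k\|^2-\|w_{k+1}\|^2)$ for all $k\ge1$.*

Condition (II) is a summable form of the almost nonexpansiveness studied by Djafari Rouhani [6]. By (III), $\|w_k\|$ is nonincreasing. We set $x_k=x_0$ for $k<0$, so that multipliers can be applied to $x$ and $d$. Constants in this section depend on the sequences only through $n$ and $C_0$.

The next lemma may be viewed as a quantitative counterpart of the fact that nonexpansive maps act isometrically on their limit sets [7, 3].

**Lemma 4** *Let $t\le t'$ be positive integers, $a\in[t^{-3/4},1/2]$ and $a'\in[t'^{-3/4},1/2]$. Put $z=B_ad$ and $z'=B_{a'}d$. Then*

$$\frac1{tt'}\sum_{t\le i<2t}\ \sum_{t'\le j<2t'}|z_i\cdot z'_j|\le\frac{C\min\{a,a'\}}t.\tag{6}$$

*If $\max\{a,a'\}\ge8\min\{a,a'\}$, then (6) also holds with $\overline{z'_j}$ in place of $z'_j$.*

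*Proof* Let $D(i,j)=\|x_i-x_j\|^2\in[0,4]$ and $E(i,j)=D(i+1,j+1)-D(i,j)$. Along each diagonal of the quadrant $i,j\ge0$, the positive parts of $E$ sum to at most $2C_0$ by (II). Since $E$ telescopes along the diagonal, $|E|$ sums to at most $4+4C_0$ there. Counting diagonals gives

$$\sum_{0\le i\le3t}\ \sum_{0\le j\le3t'}|E(i,j)|\le Ct'.\tag{7}$$

Next,

$$-2\langle d_i,d_j\rangle=D(i,j)-D(i+1,j)-D(i,j+1)+D(i+1,j+1).$$

Thus the array $z_i\cdot z_j'$ (sign $+$), or $z_i\cdot\overline{z_j'}$ (sign $-$), is obtained from $E$ by the multiplier with symbol

$$\Sigma(\omega,\omega')=-\frac{\psi(\omega/a)\,\psi(\pm\omega'/a')\,(1-e^{\mathrm i\omega})(1-e^{\mathrm i\omega'})}{2\,(e^{\mathrm i(\omega+\omega')}-1)}.$$

In both cases of the lemma, $\frac14\max\{a,a'\}\le|\omega+\omega'|\le2$ on the support of the numerator. The function $(e^{\mathrm i\omega}-1)/\omega$ is smooth and has no zero in $[-2,2]$. Consequently $\Sigma=\min\{a,a'\}\,\Theta(\omega/a,\omega'/a')$, where $\Theta$ is supported in $[-2,2]^2$ and each of its derivatives is bounded independently of $a,a'$. By Lemma 1, the array has modulus at most

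$$C\min\{a,a'\}\sum_{h,h'}q_a(h)q_{a'}(h')|E(i-h,j-h')|.$$

Average over $i$ and $j$. If $|h|\le t/2$ and $|h'|\le t'/2$, the average of $|E(i-h,j-h')|$ is at most $C/t$ by (7). The other pairs $(h,h')$ have total weight at most $C/t$ by (4), and $|E|\le4$. □

**Lemma 5** *Let $1/2<\beta<\beta+\delta<3/4$ and $\delta<1/24$. Let $u$ be an integer, sufficiently large in terms of $\beta,\delta,C_0$, and let $t=2^u$. Suppose that $\|w_{2t}\|\ge(2t)^{-\beta}$ and*

$$\|w_{t/2}\|\le t^\delta\|w_{2t}\|.\tag{8}$$

*Then there is an integer $\alpha$ such that*

$$(\tfrac12-2\delta)u\le\alpha\le(\beta+\delta)u,\qquad\frac1t\sum_{t\le k<2t}\|(B_{2^{-\alpha}}d)_k\|\ge t^{-\beta-\delta}.\tag{9}$$

*Proof* Put $W=\|w_{2t}\|$, and let $[v]$ denote the mean of $\|v_k\|$ over $t\le k<2t$. Summing (III), and using the Cauchy–Schwarz inequality and (8), we obtain

$$\frac1t\sum_{t/2\le k\le3t}\big(\|w_k-d_k\|+\|d_{k+1}-d_k\|\big)\le Ct^{\delta-1/2}W.\tag{10}$$

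In particular $[d]\ge(1-o(1))W$ as $u\to\infty$.

Let $\alpha_1=\lceil(\frac12-2\delta)u\rceil$ and $\alpha_2=\lfloor(\beta+\delta)u\rfloor$. By (5),

$$d=(d-L_{2^{-\alpha_1}}d)+2\operatorname{Re}\sum_{\alpha=\alpha_1}^{\alpha_2}B_{2^{-\alpha}}d+L_{2^{-\alpha_2-1}}d.$$

The kernel $q$ of $L_{2^{-\alpha_1}}$ has sum one, so the first term is $\sum_hq(h)(d_k-d_{k-h})$. By (4) and (10), its mean norm is at most

$$C2^{\alpha_1}t^{\delta-1/2}W+C/t=o(W).$$

The sequence $L_ad$ is obtained from $x$ by the symbol $\varphi(\omega/a)(1-e^{\mathrm i\omega})$, so $\|(L_ad)_k\|\le Ca$ by Lemma 1. Hence the last term is $O(t^{-\beta-\delta})=o(W)$. There are at most $u$ values of $\alpha$ in the middle term, so one of them has $[B_{2^{-\alpha}}d]\ge W/(4u)\ge t^{-\beta-\delta}$. □

**Theorem 1** *Let $m=\lfloor n/2\rfloor$ and $1/2<\beta<b_m$. There are $Q=Q(m,\beta)$ and $K_0=K_0(n,\beta,C_0)$ such that, under Assumption 1, each interval $[K,K^Q]$ with $K\ge K_0$ contains an integer $k$ with $\|w_k\|\le k^{-\beta}$.*

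*Proof* By Lemma 3(i) and continuity, we can fix $\delta\in(0,1/24)$ and $\kappa\in(0,1)$ such that $\beta+\delta<3/4$ and

$$\big(\beta+\delta-(\tfrac12-3\delta)g\big)g^{m-1}\le\kappa(1-\beta-3\delta)\quad\forall g\ge1.\tag{11}$$

(The left side is negative for $g\ge2$.) Put

$$J_0=m+\frac{m^2\ln2}{\ln(1/\kappa)},\qquad Q=13\cdot2^{J_0}.$$

Suppose that $K$ is large and that $\|w_k\|>k^{-\beta}$ for all integers $k\in[K,K^Q]$. We derive a contradiction in four steps.

*Step 1: regular indices.* Let $U=\log_2K$. Call an integer $u\in[2U,QU/2]$ *regular* if (8) holds for $t=2^u$. Let $N=\lceil3/\delta\rceil$. If $N$ consecutive integers $u,\dots,u+N-1$ in this range were not regular, then

$$2^{3u}\le\prod_{v=u}^{u+N-1}\frac{\|w_{2^{v-1}}\|}{\|w_{2^{v+1}}\|}\le\Big(\frac{\|w_{2^{u-1}}\|}{\|w_{2^{u+N}}\|}\Big)^2\le C_0^2\,2^{2(u+N)},$$

which is false for large $K$. So any $N$ consecutive integers in the range include a regular one.

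For regular $u$, let $\alpha(u)$ be given by Lemma 5, and put $\ell(u):=(\beta+\delta)u-\alpha(u)$. By (9), and (11) with $g=1$,

$$\ell(u)\le\kappa(1-\beta-3\delta)u.\tag{12}$$

*Step 2: the dimension count.* We claim that there are no regular indices $v_0<\dots<v_m$ with

$$|\alpha(v_i)-\alpha(v_j)|\ge3\ \ (i\ne j),\qquad\ell(v_j)\le(1-\beta-2\delta)v_0\ \ (j\ge1).\tag{13}$$

Suppose there are. By (12), the second inequality also holds for $j=0$. For each $j$, let $t=2^{v_j}$ and $z=B_{2^{-\alpha(v_j)}}d$, and define

$$A_j=\frac{\sum_{t\le k<2t}z_kz_k^*/\|z_k\|}{\sum_{t\le k<2t}\|z_k\|},$$

omitting terms with $z_k=0$. The $2m+2\ge n+1$ matrices $A_j,\overline{A_j}$ are positive semidefinite and have trace one.

Take two members $A,A'$ of this list, belonging to indices $v_i\le v_j$. Since $|z^*z'|^2\le\|z\|\|z'\||z^*z'|$, Lemma 4 and (9) give

$$\operatorname{tr}(AA')\le\frac{C\,2^{-\alpha(v_j)}\,2^{-v_i}}{2^{-(\beta+\delta)v_i}\,2^{-(\beta+\delta)v_j}}=C\,2^{\ell(v_j)-(1-\beta-\delta)v_i}\le C\,2^{-\delta v_0}.$$

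When $i=j$, the pair is $A_j,\overline{A_j}$, and only the first assertion of Lemma 4 is needed. For large $K$ this contradicts Lemma 2, and the claim follows.

*Step 3: records.* By (12), regular indices in a common interval $[v,v/\kappa]$ satisfy the second condition in (13). Hence $\alpha$ takes at most $3m$ values on such an interval. It therefore takes at most $C_1:=3m\lceil\ln Q/\ln(1/\kappa)\rceil$ values in all.

Call a regular index $u$ a *record* if $\alpha(u)\ge\alpha(v)+3$ for all regular $v<u$. List the records as $u_0<\dots<u_J$. Here $u_0$ is the first regular index, so $u_0\le3U$. Put $u_{J+1}=QU/2$ and $g_j=u_{j+1}/u_j\ge1$.

The running maximum of $\alpha$ increases at most $C_1$ times, and by at most $2$ at an index that is not a record. So $\alpha(u)\le\alpha(u_j)+2C_1$ for every regular $u<u_{j+1}$. By Step 1 we may take $u\ge u_{j+1}-N-1$. For large $K$, (9) then gives

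$$\alpha(u_j)\ge(\tfrac12-3\delta)u_{j+1}\qquad(0\le j\le J).$$

Together with (9) and (11), this yields

$$g_j\le2,\qquad\ell(u_j)\le(1-\beta-3\delta)\,\kappa g_j^{1-m}u_j.\tag{14}$$

*Step 4: a covering argument.* For $1\le j\le J$ let $I_j=[\kappa g_j^{1-m}u_j,\,u_j)$. Each real $v\ge u_0$ lies in at most $m-1$ of these intervals. Indeed, suppose it lies in $m$ of them, and let $v_0$ be the last regular index not exceeding $v$. Then $v_0\ge v-N-1$. If $v\in I_j$, then $u_j>v_0$, and (14) gives

$$\ell(u_j)\le(1-\beta-3\delta)v\le(1-\beta-2\delta)v_0.$$

Thus $v_0$ and these $m$ records satisfy (13), contrary to Step 2.

For the measure $dv/v$, the interval $I_j$ has length $\ln(1/\kappa)+(m-1)\ln g_j$. At most $m-1$ of the intervals contain $u_0$, and the others lie in $[u_0,u_J]$. Adding the lengths, we get

$$J\ln\frac1\kappa+(m-1)\ln\frac{u_{J+1}}{u_1}\le(m-1)\ln\frac{u_J}{u_0}+(m-1)\Big(\ln\frac1\kappa+(m-1)\ln2\Big).$$

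Since $u_1\le2u_0$, it follows that $J\le J_0$. But then $QU/2=u_{J+1}\le2^{J+1}u_0\le6\cdot2^{J_0}U$, which contradicts the choice of $Q$. □

## 4 Regularized gap functions

Let $x^*$ be a solution of VIP$(F,P)$, or a fixed point when an averaged map is considered. We may suppose that $R_0:=\|x_0-x^*\|>0$. Assumption 1 is said to hold *after normalization* if it holds for $(x_k-x^*)/R_0$ and $w_k/R_0$.

**Lemma 6** *Let $T:P\to P$ satisfy (3) and have the fixed point $x^*$. Let $x_{k+1}=Tx_k$ and $w_k=d_{k-1}$. Then Assumption 1 holds after normalization, with $C_0=\max\{2,1/\theta\}$. This covers (PP) and (BP), and for these methods $\lambda r(x_k)\le\|w_k\|$.*

*Proof* Nonexpansiveness gives (I), and (II) with $e_k=0$. Inequality (3) for the pair $x_{k-1},x_k$ gives (III).

For (PP), $T$ is the resolvent of $\lambda(F+N_P)$, which satisfies (3) with $\theta=1$ [18]. Also $w_k\in\lambda F(x_k)+N_P(x_k)$.

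For (BP), the maps $I-\lambda F$ and $\Pi$ satisfy (3) with constants $2\mu/\lambda-1$ and $1$. Their composition satisfies it with half the smaller constant. The vector $(I-\lambda F)x_{k-1}-(I-\lambda F)x_k$ belongs to $\lambda F(x_k)+N_P(x_k)$ and has norm at most $\|w_k\|$. □

The extragradient map need not be nonexpansive, which is why errors are allowed in Assumption 1. The monotonicity of its residual is due to Cai, Oikonomou and Zheng [2]. Inequality (15) below is that argument, arranged as in [19], with the remainder terms kept.

**Lemma 7** *For (EG), let $\sigma=\lambda L<1$. There are $w_k\in\lambda F(x_k)+N_P(x_k)$ for which Assumption 1 holds after normalization, with $C_0=10/(1-\sigma^2)$.*

*Proof* Replacing $F$ by $\lambda F$, we take $\lambda=1$. Put $c_k=x_k-y_k$ and

$$\xi_{k+1}=d_k-F(y_k)\in N_P(x_{k+1}),\qquad\xi_k'=c_k-F(x_k)\in N_P(y_k),\qquad w_k=F(x_k)+\xi_k.$$

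Since $d_k-c_k=y_k-x_{k+1}$, we have $\|d_k-c_k\|\le\sigma\|c_k\|$ and $\|w_{k+1}-d_k\|\le\sigma\|d_k-c_k\|$. Korpelevich's inequality [14],

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(1-\sigma^2)\|c_k\|^2,$$

gives $\|x_k-x^*\|\le R_0$ and $\sum_k\|c_k\|^2\le R_0^2/(1-\sigma^2)$. As $\|w_1\|\le3\|c_0\|$, (I) follows.

For $k\ge1$, add the four nonnegative numbers

$$\langle\xi_k,x_k-y_k\rangle,\quad\langle\xi_k',y_k-x_{k+1}\rangle,\quad\langle\xi_{k+1},x_{k+1}-x_k\rangle,\quad\langle F(x_k)-F(x_{k+1}),d_k\rangle.$$

This gives $\langle w_k,c_k\rangle+\langle c_k,d_k-c_k\rangle-\langle w_{k+1},d_k\rangle\ge0$. Expressing the inner products by squared norms and using the bound on $w_{k+1}-d_k$, we obtain

$$\|w_k\|^2-\|w_{k+1}\|^2\ge\|w_k-c_k\|^2+(1-\sigma^2)\|d_k-c_k\|^2.\tag{15}$$

The left side of (III) is at most $2\|w_k-c_k\|^2+3\|d_k-c_k\|^2$, so (III) holds.

Finally, $\xi_{i+1}-\xi_i'=d_i-c_i+F(x_i)-F(y_i)$. Hence, for every $y\in P$,

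$$\langle\xi_{i+1},y_i-y\rangle\ge\langle\xi_{i+1}-\xi_i',y_i-x_{i+1}\rangle\ge\|d_i-c_i\|^2-\|c_i\|\|d_i-c_i\|\ge-\tfrac14\|c_i\|^2.$$

By the monotonicity of $F$, this implies $\langle d_i-d_j,y_i-y_j\rangle\ge-\frac14(\|c_i\|^2+\|c_j\|^2)$. Since $\|d_i\|\le2\|c_i\|$ and $\|y_i-x_{i+1}\|\le\|c_i\|$, we get

$$\langle d_i-d_j,x_{i+1}-x_{j+1}\rangle\ge-5(\|c_i\|^2+\|c_j\|^2).$$

Now (II), with $e_i=10\|c_i\|^2/R_0^2$, follows from the identity

$$\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2=2\langle d_i-d_j,x_{i+1}-x_{j+1}\rangle+\|d_i-d_j\|^2.\tag{16}$$

□

**Theorem 2** *Let $m=\lfloor n/2\rfloor$ and $1/2<\beta<b_m$, and let $Q=Q(m,\beta)$ be as in Theorem 1. Let $(x_k)$ be generated by (PP), (EG) or (BP), under the conditions stated in Sect. 1. Then every interval $[K,K^Q]$ with $K\ge K_0$ contains an integer $k$ such that*

$$r(x_k)\le\frac{\|x_0-x^*\|}{\lambda k^\beta},\qquad f_\gamma(x_k)\le\frac{\|x_0-x^*\|^2}{2\gamma\lambda^2k^{2\beta}}\quad\forall\gamma>0.\tag{17}$$

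*Here $K_0$ depends only on $n$ and $\beta$, and on $\lambda L$ for (EG) or $\lambda/\mu$ for (BP).*

*For the iterates of an averaged map $T:P\to P$ with a fixed point $x^*$, the same statement holds with $K_0=K_0(n,\beta,\theta)$ and with $\|x_k-x_{k-1}\|\le\|x_0-x^*\|k^{-\beta}$ in place of (17).*

*Proof* Combine Theorem 1 with Lemmas 6 and 7 and with (1). □

**Remark 1** Apply Theorem 1 with $\beta'\in(\beta,b_m)$. Since $\|w_k\|$ is nonincreasing, (17) holds throughout the block $[k,k^{\beta'/\beta}]$ that begins at each resulting index $k$. So the indices satisfying (17) have upper density one and positive lower logarithmic density. The assertion on averaged maps applies in particular to the Krasnosel'skiĭ–Mann iteration with a constant parameter and to Douglas–Rachford splitting.

## 5 Sharpness results

We first construct the orbit and then recover the map by Kirszbraun's theorem, a device used for example in [9]. The example of [5] uses infinitely many planes, each with its own rotation. Here each of finitely many planes is used infinitely often. One further coordinate decreases very slowly and compensates for the loss of monotonicity when a rotation is restarted.

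Fix $M>2$, $b\in(1/2,1)$, $\eta\in(0,1)$ and exponents $1<H\le G$ such that

$$bH\ge1,\qquad bH-G/2\ge1-b.\tag{18}$$

For a smooth curve $X$ and $8\le s\le t-1$, write $\Delta X=X(s)-X(t)$ and $X^\sharp(t)=\max_{|t'-t|\le2}\|\ddot X(t')\|$. Define

$$\Phi_X(s,t):=\langle\Delta\dot X,\Delta X\rangle+M\|\Delta\dot X\|^2+X^\sharp(s)^2+X^\sharp(t)^2,$$

$$\Gamma(s,t):=s^{-1-2\eta}\min\{1,(t-s)/s\}^2.$$

Given $T_0$ with $T_0^{H-1}\ge32$, put $T_j=T_{j-1}^G$ and $S_j=T_{j-1}^H$ for $j\ge1$.

**Lemma 8** *There is a smooth curve $\zeta:[1,\infty)\to\mathbb C=R^2$ such that $\Phi_\zeta\le C\Gamma$ and*

$$|\zeta(t)|\le t^{-\eta},\qquad|\dot\zeta(t)|\le Ct^{-b-\eta},\qquad|\ddot\zeta(t)|\le Ct^{-1-\eta}.\tag{19}$$

*Moreover, $|\dot\zeta(t)|\ge C^{-1}t^{-b-\eta}$ for $t\in\bigcup_j[S_j,T_j]$.*

*Proof* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $c=(\eta/(12M+36))^{1/2}$ and $a_j=cT_j^{-1/2}$, and define

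$$\rho_j(t)=\frac{T_j^{1/2}}{t^\eta(S_j+t)^b}\,\chi\Big(\frac t{16T_{j-1}}\Big)\Big(1-\chi\Big(\frac t{T_j}\Big)\Big),\qquad\zeta(t)=\sum_{j\ge1}\rho_j(t)e^{\mathrm ia_jt}.$$

The support of $\rho_j$ lies in $[16T_{j-1},2T_j]$, so consecutive supports are separated by a factor of at least $8$. Let $R_j=T_j^{1/2}S_j^{-b}$. By (18),

$$R_j\le T_{j-1}^{b-1}\le1,\qquad a_jR_j\le T_{j-1}^{-1}.\tag{20}$$

The definition of $\rho_j$ gives

$$\rho_j\le R_jt^{-\eta},\quad|\dot\rho_j|\le CR_jt^{-1-\eta},\quad|\ddot\rho_j|\le CR_jt^{-2-\eta},\quad a_j\rho_j\le t^{-b-\eta}.\tag{21}$$

Since $a_j^2\le2/t$ on the support of $\rho_j$, (19) follows. On $[S_j,T_j]$ both cutoff factors equal one, so $|\dot\zeta|\ge a_j\rho_j\ge c2^{-b}t^{-b-\eta}$. We estimate $\Phi_\zeta$ in two cases.

(a) *$t\ge2s$.* Here $\Gamma=s^{-1-2\eta}$. By (19) and $b>1/2$, the last three terms of $\Phi_\zeta$ are $O(\Gamma)$. Expand the first term using $\dot\zeta=\mathrm ia_j\zeta+\dot\rho_je^{\mathrm ia_jt}$. All terms containing some $\dot\rho_j$ are $O(\Gamma)$ by (21). The remaining part vanishes unless $s\in\operatorname{supp}\rho_i$ and $t\in\operatorname{supp}\rho_j$ with $i<j$. In that case $s\le2T_{j-1}$, and by (20) and (21) its modulus is

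$$(a_i-a_j)|\langle\mathrm i\zeta(s),\zeta(t)\rangle|\le s^{-b-\eta}\,T_{j-1}^{b-1}\,t^{-\eta}\le C\Gamma.$$

(b) *$s+1\le t\le2s$.* Let $h=t-s\ge1$, so that $\Gamma=h^2s^{-3-2\eta}$. The interval $[s-2,t+2]$ meets at most one support. If it meets none, then $\Phi_\zeta=0$. Otherwise let it meet the support of $\rho=\rho_j$, and write $a=a_j$. Then $s\le3T_j$, so $a^2\le3c^2/s$.

Put $\nu=1-\cos ah\le a^2h^2/2$ and $\Xi=\rho(s)\rho(t)\nu$. We have $|\Delta\zeta|^2=(\Delta\rho)^2+2\Xi$. Differentiating with $h$ fixed gives

$$\langle\Delta\dot\zeta,\Delta\zeta\rangle=\Delta\dot\rho\,\Delta\rho+\big(\dot\rho(s)\rho(t)+\rho(s)\dot\rho(t)\big)\nu,$$

where $|\Delta\dot\rho\,\Delta\rho|\le C\Gamma$ by (21). Similarly,

$$|\Delta\dot\zeta|^2\le2a^2|\Delta\zeta|^2+2(\Delta\dot\rho)^2+4\dot\rho(s)\dot\rho(t)\nu\le4a^2\Xi+C\Gamma.$$

From $\ddot\zeta=(-a^2\rho+2\mathrm ia\dot\rho+\ddot\rho)e^{\mathrm iat}$ we get $\zeta^\sharp\le a^2\rho+Cs^{-3/2-\eta}$ at both $s$ and $t$. Since $\rho(s)^2+\rho(t)^2=2\rho(s)\rho(t)+(\Delta\rho)^2$, it follows that

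$$\zeta^\sharp(s)^2+\zeta^\sharp(t)^2\le4a^4\rho(s)\rho(t)+C\Gamma\le12a^2\Xi+C\Gamma.$$

For the last inequality, use $\nu\ge a^2/3$ when $ah\le1$, and $a^4\rho(s)\rho(t)\le a^6h^2s^{-2\eta}\le C\Gamma$ when $ah>1$. By the choice of $c$, these estimates combine to

$$\Phi_\zeta\le\big(\dot\rho(s)\rho(t)+\rho(s)\dot\rho(t)\big)\nu+\frac\eta s\,\Xi+C\Gamma.\tag{22}$$

If $s\ge32T_{j-1}$, then $\tau\mapsto\tau^\eta\rho(\tau)$ is nonincreasing on $[s,\infty)$. Thus $\dot\rho(s)\le-\eta\rho(s)/s$ and $\dot\rho(t)\le0$, so the first two terms of (22) have a nonpositive sum. If $s<32T_{j-1}$, then $aR_j\le32/s$ by (20), and those terms are at most $CR_j^2s^{-1-2\eta}a^2h^2\le C\Gamma$. □

**Lemma 9** *Let $\zeta_1,\dots,\zeta_m$ be curves given by Lemma 8, possibly with different values of $T_0$. For a sufficiently large constant $\Lambda$, put*

$$X(t)=(\zeta_1(t),\dots,\zeta_m(t),\Lambda t^{-\eta})\in R^{2m+1},\qquad x_k=X(k).$$

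*Then there is an $(M-1)$-cocoercive map $F$ on $P=R^{2m+1}$, with $F(0)=0$, such that a tail of $(x_k)$ is generated both by (PP) and by (EG) with $\lambda=1$. Along this tail, $F(x_{k+1})=d_k$.*

*Proof* For the scalar curve $Y(t)=t^{-\eta}$ we have $\Delta\dot Y\,\Delta Y\le-c'\Gamma$ for some $c'>0$. The other terms of $\Phi_Y$ are $O(\Gamma/s)$. Hence $\Phi_Y\le-c'\Gamma/2$ for $s\ge k_0$, say. Since $\Phi_X\le\sum_l\Phi_{\zeta_l}+\Lambda^2\Phi_Y$, a large $\Lambda$ gives $\Phi_X(s,t)\le0$ whenever $k_0\le s\le t-1$.

Let $\epsilon_k=d_k-d_{k-1}$, so that $\|\epsilon_k\|\le X^\sharp(k+\tau)$ for $\tau\in[0,1]$. For integers $k_0\le i<j$, integrate $\Phi_X(i+\tau,j+\tau)\le0$ over $\tau\in[0,1]$. By Jensen's inequality and (16),

$$\langle d_i-d_j,x_{i+1}-x_{j+1}\rangle\ge(M-\tfrac12)\|d_i-d_j\|^2+\|\epsilon_i\|^2+\|\epsilon_j\|^2.$$

For any choice of $p_k\in\{x_{k+1},\,x_{k+1}+\epsilon_k\}$, Young's inequality now gives

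$$\langle d_i-d_j,p_i-p_j\rangle\ge(M-1)\|d_i-d_j\|^2.$$

So the rule $F(x_{k+1})=F(x_{k+1}+\epsilon_k)=d_k$, for $k\ge k_0$, is consistent and defines an $(M-1)$-cocoercive map. Extend it by Proposition 1. The extension is Lipschitz with constant $1/(M-1)<1$, and $F(0)=0$ because $x_k\to0$ and $d_k\to0$.

The relation $x_{k+1}=x_k-F(x_{k+1})$ is (PP). For $k>k_0$, the point $y_k=x_k-F(x_k)=x_k-d_{k-1}$ equals $x_{k+1}+\epsilon_k$. Hence $x_k-F(y_k)=x_{k+1}$, which is (EG). □

**Theorem 3** *Let $\mu>1$. In each of the following cases there are a $\mu$-cocoercive map $F$ on $P=R^n$ with $F(0)=0$, and a sequence generated both by (PP) and by (EG) with $\lambda=1$, that have the stated property.*

(i) *If $n=2m+1$, $m\ge4$ and $b_m<\beta<1$, then, as $k\to\infty$,*

$$r(x_k)\asymp k^{-\beta},\qquad f_\gamma(x_k)\asymp k^{-2\beta}.$$

(ii) *The same holds if $n=5$ and $2^{-1/3}<\beta<1$, or if $n=7$ and $2^{-2/5}<\beta<1$.*

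(iii) *If $n=3$ and $1/2<\beta<1$, then $\limsup_kk^\beta r(x_k)>0$.*

*Such examples also exist for (BP), and for averaged maps with $\|x_k-x_{k-1}\|$ in place of $r(x_k)$.*

*Proof* Take $M=\mu+1$. In case (i), take $b=b_m$ and $g$ as in Lemma 3(ii). In case (ii), where $m=2$ or $3$, take $b=2^{-(m-1)/(2m-1)}$ and $g=2b^2>1$. Then $bg^{m-1}=1$ and $g^m/2=b$. In both cases (18) holds with $G=g^m$ and $H=g^{m-1}$. Put $\eta=\beta-b$.

Fix a large $\tau$ and apply Lemma 8 with the $m$ initial values $T_0=\tau^{g^l}$, $0\le l<m$. Each interval $[S_j,T_j]$ equals $[T_j^{1/g},T_j]$, so the intervals of the $m$ curves together cover a half-line. Hence the curve of Lemma 9 satisfies $\|\dot X(t)\|\asymp t^{-\beta}$. By (19),

$$d_k=-\dot X(t)+O(k^{-1-\eta})\qquad(|t-k|\le1).\tag{23}$$

So $r(x_{k+1})=\|d_k\|\asymp k^{-\beta}$. A shift of the index does not affect this, and (1) gives the assertion on $f_\gamma$.

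For (iii), take $b\in(1/2,\beta)$, $\eta=\beta-b$, and $H=G$ so large that (18) holds. Use a single curve in Lemma 9 and apply (23) at $t=T_j$.

In all cases the sequence is an orbit of the averaged map $T=(I+F)^{-1}$. It is also generated by (BP) for $\tilde F=I-T$. This map is $(\mu+1)$-cocoercive because $\tilde F(x+F(x))=F(x)$, and $\tilde F(x_k)=d_k$. □

**Theorem 4** *For each of the methods (PP), (EG) and (BP), one has $\beta_n\ge b_{\lfloor n/2\rfloor}$ for all $n\ge2$, and*

$$\beta_{2m+1}=b_m\quad(m\ge4),\qquad b_m\le\beta_{2m}\le b_{m-1}\quad(m\ge5).$$

*In particular,*

$$\beta_n=\frac12+\frac{\ln(en/2)}n+O\Big(\frac{\ln^2n}{n^2}\Big).$$

*The same is true of the exponent defined by $\|x_k-x_{k-1}\|$ for averaged maps with a fixed point.*

*Proof* If $\beta<b_{\lfloor n/2\rfloor}$, Theorem 2 with a larger admissible exponent gives $\liminf_kk^\beta r(x_k)=0$. This proves the lower bounds. Theorem 3(i) gives $\beta_{2m+1}\le b_m$ for $m\ge4$. Appending a zero coordinate to an example shows that $\beta_{n+1}\le\beta_n$. The expansion follows from Lemma 3(iii). The argument for averaged maps is identical. □

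**Remark 2** Theorem 3(iii) shows that, for $n\ge3$, no estimate of the form (17) with $\beta>1/2$ can hold for all large $k$ and all problems. In the examples of Theorem 3(i) and (ii), the first $k$ steps have total length of order $k^{1-\beta}$. Thus the finite length available under strong monotonicity [16] and for convex minimization [4, 15] fails by a power of $k$, even for cocoercive maps on $R^5$.

**Remark 3** We have not determined $\beta_n$ for even $n$ or for $n\le7$. In low dimensions our results give $\beta_n\ge3/4$ for $n\le7$, together with $\beta_5\le2^{-1/3}<0.794$ and $\beta_7\le2^{-2/5}<0.758$. The constants $Q$ and $K_0$ have not been optimized.
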